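# Optimal Wall Clock Time for Straggler-Resilient Personalized Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Personalized federated learning must cope with clients that differ both in their data and in their speed. For $N$ clients with a shared linear representation and exponential computation times, Tziotis, Shen, Pedarsani, Hassani and Mokhtari reach a prescribed accuracy within $O(\kappa^2\log N)$ mean computation times, where $\kappa$ is a condition number. This is a logarithmic speedup over FedRep. Under the same hypotheses we reduce the time to $O(1)$, initialization included. We then treat general accuracies $\epsilon$ and noise levels $\sigma$. Let $d$ be the dimension, $m$ the batch size and $\mu$ the client diversity. For a fixed communication cost, replies of $O(d\log(Nd))$ bits, and a polynomial surplus of clients, the optimal time is

$$\Theta\Big(1+\frac{\log(1/\epsilon)}{\log N}+\frac{\sigma^2d}{\mu mN\epsilon^2}\Big).$$

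The upper bound rests on a contraction inequality that holds from any starting point and whose factor vanishes as more clients reply. The lower bound holds for arbitrary interactive protocols on fresh batches, even if the server has unlimited memory.

## 1 Introduction

A federated system learns from data that stay on many devices, and these devices are unequal in two ways. Their data distributions differ, which calls for personalized models. Their speeds differ, so a server that waits for everyone is held up by stragglers.

Tziotis et al. [1] address both difficulties with SRPFL, which trains a shared representation on the fastest clients and doubles their number from stage to stage. Their main theorem is a logarithmic speedup over FedRep [2] in the linear model. It concerns accuracies just above the error floor of FedRep, does not charge for initialization, and leaves open how fast a protocol can be.

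We answer this question with a method that re-estimates the whole subspace at every stage. The previous estimate serves to reduce the variance of the clients' replies. Our contributions are as follows.

1. **Global Contraction.** One round with $n$ replies multiplies the mean squared error by $O(n_*/n)$, up to additive noise, where $n_*=\frac k\mu(\frac dm+\log(ek))$ and $k$ is the rank. The factor in [1] is $1-O(\kappa^{-2})$ for every $n$. We need no initialization, and batches of size $O((k+\sigma^2)/\mu+\log d)$ suffice (Theorem 4.1).

2. **Larger Speedup.** In the setting of [1] the speedup over FedRep grows from $\log N$ to $\kappa^2\log^2N$ (Corollary 4.2). The error floor also disappears: we bound the time for every accuracy and every communication cost (Theorem 4.4).

3. **Optimality.** We prove lower bounds on the time and rounds of every protocol (Theorem 4.5). With a polynomial surplus of clients they match up to constants. In that regime the best protocol that waits for all clients is slower by a factor $\Theta(\log N)$ (Corollary 4.6).

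### 1.1 Related Work

**Data heterogeneity.** FedRep [2] and AltGDmin [3] alternate between fitting heads and taking a gradient step on the representation. Their guarantees need order $\kappa^2\log(1/\epsilon)$ rounds. Zhang et al. [4] remove the bias of this step by splitting each batch, an idea we adopt. Their contraction factor still depends on $\kappa$, and their batches have size at least $d$. Thekumparampil et al. [5] obtain nearly optimal error by alternating minimization, with a step that accesses the data of all clients at once.

Spectral estimators were developed in [6–9]. The closest to ours is that of Niu, Su, Xu and Yang [9], which multiplies two independent local averages. Run on the faster half of the clients, it would already meet the target of [1] in one round, up to logarithmic factors in the error. Its error does not vanish with $\sigma$, however, so it needs time polynomial in $1/\epsilon$ even without noise. We apply their two-replica construction to residuals, in the spirit of variance reduction [10], and use standard unbiased rounding [11]. The statistical term $\sigma^2d/(\mu\epsilon^2)$ corresponds to the first term of the lower bound in [9], and we do not claim it as new.

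**System heterogeneity.** Waiting for a growing set of fast workers was studied for homogeneous data in [12, 13] and carried over to personalization in [1]. Our results show that, with a suitable update, a fixed number of replies per round is enough.

**Lower bounds.** Bounds such as [14, 15] concern the total number of bits in distributed estimation and regression. Sharan, Sidford and Valiant [16] showed that limited memory raises the sample cost of high-precision regression. Recent preprints [17] prove that $\Omega(d\log(1/\epsilon))$ samples are needed with $O(d^2)$ bits of memory. Here the server has unlimited memory and $N$ clients work in parallel. Like [16], we track progress scale by scale, and like [17], we condition on projections revealed in the analysis. Our Gaussian observations are a form of stochastic localization [18].

## 2 Problem Formulation and Setup

**Low Dimensional Common Representation.** There are $M$ clients. Client $i$ observes $y=\langle x,\theta_i\rangle+z$ with independent noise $z\sim\mathcal N(0,\sigma^2)$. Here $\theta_i=B^*w_i^*$, and $B^*\in\mathbb R^{d\times k}$ has orthonormal columns. Put $P_\perp=I-B^*B^{*\top}$. The error of an orthonormal $B\in\mathbb R^{d\times k}$ is the principal angle distance $\operatorname{dist}(B,B^*)=\|P_\perp B\|$. Unmarked norms are Euclidean or spectral.

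**Assumption 2.1** (Sub-Gaussian design). The covariates are i.i.d., centered and isotropic, and $\mathbb Ee^{\langle v,x\rangle}\le e^{\|v\|^2/2}$ for all $v$.

**Assumption 2.2** (Normalization and diversity). We have $\|w_i^*\|\le\sqrt k$ for all $i$, and $\frac1M\sum_iw_i^*w_i^{*\top}\succeq\mu I_k$ for a known $\mu>0$.

Taking traces gives $\mu\le1$. In [1] the heads have norm exactly $\sqrt k$, and *every* set $\mathcal I$ of at least $n_0$ clients must satisfy

$$\bar\sigma_{\min}^2I\preceq\frac1{|\mathcal I|}\sum_{i\in\mathcal I}w_i^*w_i^{*\top}\preceq\bar\sigma_{\max}^2I,\qquad\kappa:=\bar\sigma_{\max}/\bar\sigma_{\min}.\tag{1}$$

This implies Assumption 2.2 with $\mu=\bar\sigma_{\min}^2\ge\kappa^{-2}$.

**System Heterogeneity Model.** In each round the server contacts $N$ clients sampled uniformly from the $M$. Each draws a fresh batch of $m$ samples and computes one reply. The computation times are i.i.d. exponential with rate $\lambda$, independent across rounds and independent of the data. The server ends the round when it wishes, based on what it has received, and unfinished work is discarded. Every round also costs communication time $c/\lambda$, where $c\ge0$. The wall clock time $T$ is the sum of all waiting and communication times.

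In a *$b$-bit protocol* each reply has $b$ bits. It is an arbitrary randomized function of the server's message and the current batch. The server's messages, memory and computation are unrestricted. As in the linear version of SRPFL, clients keep no data between rounds.

We write $C$ and $c'$ for positive absolute constants that may change from line to line, and $\operatorname{sym}(A)=(A+A^\top)/2$.

## 3 Residual Spectral Refinement

Our method, RSR, runs in stages. The server's estimate $B$ is fixed within a stage. Let $\epsilon\in(0,1)$ be the target accuracy.

*Rounding.* For a vector $a$, let $h$ be the least integer power of two with $h\ge\max\{\|a\|,\epsilon\}$. Round each coordinate, independently and without bias, to an adjacent multiple of $h/(2d^4m)$. Call the result $[a]$. In dimension at most $d$,

$$\mathbb E[a]=a,\qquad\|[a]-a\|\le\eta(\|a\|+\epsilon),\qquad\eta:=1/(d^3m).\tag{2}$$

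*Client Update.* The client splits its batch into three parts $(X_j,y_j)$, $j=0,1,2$, of $\ell=\lfloor m/3\rfloor$ rows each. If $\sigma_{\min}(X_0B)^2<\ell/2$, it abstains by sending zeros. Otherwise it computes

$$\hat w=\arg\min_w\|y_0-X_0Bw\|,\qquad g_j=\tfrac1\ell X_j^\top(y_j-X_jB\hat w)\quad(j=1,2).$$

It sends $[g_1]$, $[g_2]$ and two independent roundings $[\hat w]$, $[\hat w]'$.

*Server Update.* From each reply the server forms $\tilde u=B[\hat w]+[g_1]$ and $\tilde v=B[\hat w]'+[g_2]$. From the $\nu$ replies of the stage it computes

$$G=\frac1\nu\sum_{j=1}^\nu\operatorname{sym}(\tilde u_j\tilde v_j^\top).$$

If the $k$-th largest eigenvalue of $G$ is at least $\mu/4$, the server *accepts* and lets $B^+$ consist of the top $k$ eigenvectors. Otherwise $B^+=B$.

> **Algorithm 1: RSR$(n,S,\tau)$**
> 1. Start from any orthonormal $B$.
> 2. Repeat $S$ times: run one round, collect the first $n$ replies, and set $B\leftarrow B^+$.
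> 3. Run $\tau$ rounds with the same $B$, collecting the first $n$ replies in each. Output the $B^+$ computed from these $n\tau$ replies.

For a client that does not abstain, $\tilde u\tilde v^\top$ has mean $\theta_i\theta_i^\top$ whatever $B$ is. Its fluctuations outside the true subspace shrink as $B$ improves.

## 4 Theoretical Results

Throughout, put

$$L=\log\frac1\epsilon,\qquad n_*=\frac k\mu\Big(\frac dm+\log(ek)\Big),\qquad\Psi=\frac{\sigma^2d}{\mu mN\epsilon^2}.$$

**Contraction Inequality.** Let $p_{\rm div}$ be the probability that $\frac1\nu\sum w_i^*w_i^{*\top}\succeq\frac\mu2I$ fails, where the sum runs over the non-abstaining replies of a stage.

**Theorem 4.1.** *There are absolute constants $c_0$ and $c_1\ge24$ with the following property. Let Assumptions 2.1 and 2.2 hold, and let*

$$m\ge c_0\Big(\frac{k+\sigma^2}\mu+\log d\Big).\tag{3}$$

*Consider a stage with $\nu$ replies, started from any $B$. Put $\delta=\operatorname{dist}(B,B^*)$, $\delta_+=\operatorname{dist}(B^+,B^*)$ and*

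$$r=\frac{d\,(k\delta^2+\sigma^2+\epsilon^2)}{\mu m\nu}.$$

*Then*

$$\mathbb E\delta_+^2\le c_1r+p_{\rm div}\delta^2,\qquad\mathbb P(\delta_+^2>c_1r)\le p_{\rm div}+e^{-90d}+e^{-m/c_1}.\tag{4}$$

*Moreover, $p_{\rm div}\le24k\log(ek)/(\mu\nu)$. If (1) holds with $\mu=\bar\sigma_{\min}^2$ and $n\ge n_0$, then also $p_{\rm div}\le\nu e^{-m/c_1}$.*

The term $\epsilon^2$ in $r$ comes only from rounding.

**Speedup over SRPFL.** The speedup theorem of [1] assumes (1) and

$$m\ge C_0(1+\sigma^2)k^3\kappa^4\max\{\log N,\,d/n_0\}\tag{5}$$

for a large constant $C_0$. With a contraction parameter $a\le1/(16\kappa^2)$ and $1<\hat c<\sqrt2$, its target is

$$\epsilon=\hat c\,\frac{1+\sqrt{1-a}}{\sqrt{1-a}}\sqrt{\frac{n_0}N}\ \ge\ 2\sqrt{\frac{n_0}N}.\tag{6}$$

Writing $\Lambda=\log\frac1{\hat c-1}$, the running times that it compares are

$$t_{\rm SRPFL}=\frac{(6(c+1)+4\Lambda)\log N}{\lambda\log\frac1{1-a}},\qquad t_{\rm FedRep}=\frac{(\log N+2\Lambda)\log N}{\lambda\log\frac1{1-a}}.$$

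Both are derived there from the number of rounds that the contraction bound prescribes.

**Corollary 4.2.** *Under these hypotheses, with $\epsilon<1$, RSR$(\lceil N/2\rceil,0,1)$ reaches the target (6) with probability at least $1-2\exp(-90\min\{d,k^2\log N\})$. Its expected time is at most $(1+c)/\lambda$. Hence, for constant $c$,*

$$\frac{\mathbb ET_{\rm RSR}}{t_{\rm FedRep}}=O\Big(\frac1{\kappa^2\log N\,(\log N+\Lambda)}\Big).$$

The ratio proved in [1] is $O(\Lambda/(\log N+\Lambda))$.

**Remark 4.3.** For $k\ge2$, removing $\kappa^2$ is a polynomial gain, because (1) forces $\kappa\ge N/(2\pi n_0)$. To see this, assume $n_0\le N/2$ and project $N$ heads on the two coordinates of least mean square. At least $N/2$ projections have length at most $2$. The directions of some $n_0$ of these lie, modulo $\pi$, in an arc of length $2\pi n_0/N$. Testing against the normal to its midpoint gives $\bar\sigma_{\min}\le2\pi n_0/N$, while $\bar\sigma_{\max}\ge1$. Assumption 2.2 allows a constant $\mu$ for arbitrarily large $N$.

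**Wall Clock Time.** The next theorem covers all accuracies, including those below the floor of [1].

**Theorem 4.4.** *Let Assumptions 2.1 and 2.2 and condition (3) hold, and let $N\ge200c_1n_*$. For every $\epsilon\in(0,1)$ and $c\ge0$, RSR with the parameters (11) reaches error at most $\epsilon$ with probability at least $0.9$. Its replies have $O(d\log(dm)+\log\log(N/\epsilon))$ bits, and*

$$\lambda\,\mathbb ET\le C\left[\Big(c+\frac{n_*}N\Big)\Big(1+\frac L{\log(2+\min\{c,1\}N/n_*)}\Big)+(1+c)\Psi\right].$$

**Optimality.** Fix $d,k,m,N,\mu,\sigma$. Call a protocol *$\epsilon$-accurate* if it reaches error at most $\epsilon$ with probability at least $3/4$ on every instance with $M\ge N$ that satisfies Assumptions 2.1 and 2.2. Suprema below are over these instances, and $R$ is the number of rounds.

**Theorem 4.5.** *Let $k,m\le d/8$, $\mu\le1/5$, $N\ge k/\mu$ and $\epsilon\le200^{-2}$. Put $\Gamma=b/d+\log(Nd)+\log L$. For every $c\ge0$, every $\epsilon$-accurate $b$-bit protocol satisfies*

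$$\sup\lambda\,\mathbb ET\ge c'\left[\Big(c+\frac{kd}{\mu mN}\Big)\Big(1+\frac L\Gamma\Big)+(1+c)\Psi\right],\qquad\sup\mathbb ER\ge c'\Big(1+\frac L\Gamma+\Psi\Big).$$

Let $T^*$ be the infimum of $\sup\mathbb ET$ over $\epsilon$-accurate $b$-bit protocols. Let $T^*_{\rm all}$ be the same infimum over protocols that wait for all $N$ clients in every round.

**Corollary 4.6.** *Assume the conditions of Theorems 4.4 and 4.5. Let $\epsilon\ge e^{-Nd}$ and $b=\lceil Cd\log(Nd)\rceil$ with $C$ a large constant.*

*(i) If $m\log(ek)\le d$, then RSR is optimal within a factor $O(\log(Nd))$ for every $c\ge0$.*

*(ii) Fix $c>0$ and $\gamma>0$. If $N\ge n_*(Nd)^\gamma$, then RSR is optimal within a constant factor, and*

$$T^*=\Theta\left(\frac1\lambda\Big(1+\frac{\log(1/\epsilon)}{\log N}+\frac{\sigma^2d}{\mu mN\epsilon^2}\Big)\right),\qquad\frac{T^*_{\rm all}}{T^*}=\Theta(\log N).$$

*The constants depend only on $c$ and $\gamma$.*

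**Remark 4.7.** We do not close the logarithmic gap in (i). The lower bound uses heads of norm at most $\sqrt k$, rather than exactly $\sqrt k$, and it does not cover clients that store old batches.

## Appendix A. The Contraction Inequality

Fix $B$, and put $s^2=k\delta^2+\sigma^2+\epsilon^2$ and $\bar s^2=k+\sigma^2+1$. By (3),

$$s^2\le\bar s^2\le2\mu m/c_0,\qquad\delta^2\bar s^2\le2s^2,\qquad r=ds^2/(\mu m\nu).\tag{7}$$

The constants $C,c'$ below do not depend on $c_0$ once it is large enough. We use the Orlicz norms $\psi_1,\psi_2$ and the Hoeffding and Bernstein inequalities of [19, Chapter 2].

We begin with one client, whose parameter is $\theta$. Define

$$e=\theta-B\hat w,\qquad u=B\hat w+g_1=\theta+\xi,\qquad v=B\hat w+g_2=\theta+\zeta.$$

**Lemma A.1.** *The client abstains with probability at most $2e^{-c'm}\le1/4$. Conditionally on not abstaining, the following hold.*

1. *$\mathbb E\xi=\mathbb E\zeta=0$ and $\mathbb E\xi\zeta^\top=0$.*
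2. *The $L^8$ norm of $\|e\|$ is at most $Cs$. For unit $a$, the $L^8$ norms of $\langle a,\xi\rangle$ and $\langle a,\zeta\rangle$ are at most $Cs/\sqrt m$.*
3. *There is an event $\mathcal G$ with $\mathbb P(\mathcal G^c)\le Ce^{-c'm}$ on which $\|e\|+\|\xi\|+\|\zeta\|\le Cs\sqrt d$. For all unit $a$, both $\langle a,\xi\rangle1_{\mathcal G}$ and $\langle a,\zeta\rangle1_{\mathcal G}$ have $\psi_2$ norm at most $Cs/\sqrt m$.*

*Proof.* By [19, Theorem 4.6.1], $\sigma_{\min}(X_0B)\ge\sqrt\ell-C(\sqrt k+t)$ with probability at least $1-2e^{-t^2}$. Since $m\ge c_0k$, this bounds the abstention probability. The conditioning therefore increases probabilities by at most a factor $4/3$.

If $h\in\mathbb R^\ell$ has independent entries of $\psi_2$ norm at most $K$, Markov's inequality gives

$$\mathbb P(\|h\|>Kt)\le2^\ell e^{-t^2}\le e^{-t^2/2}\qquad(t\ge2\sqrt\ell).\tag{8}$$

Let $e_0=(I-BB^\top)\theta$, so $\|e_0\|\le\sqrt k\delta$, and let $z_j$ be the noise in part $j$. We have $\hat w-B^\top\theta=(X_0B)^\dagger(X_0e_0+z_0)$. Hence

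$$\|e\|\le\sqrt k\delta+\sqrt{2/\ell}\,\|X_0e_0+z_0\|.$$

By (8), $\|e\|$ has $L^8$ norm at most $Cs$, and $\|e\|\le C_1s$ except with probability $Ce^{-2\ell}$.

Now condition on part $0$, and let $h_j=X_je+z_j$. Then $\xi=X_1^\top h_1/\ell-e$ and $\zeta=X_2^\top h_2/\ell-e$ are independent and centered, which proves claim 1. The variable $\langle a,\xi\rangle$ averages $\ell$ independent centered terms of $\psi_1$ norm at most $C(\|e\|+\sigma)$. By Bernstein's inequality,

$$\mathbb P\big(|\langle a,\xi\rangle|>t(\|e\|+\sigma)/\sqrt\ell\big)\le2\exp(-c'\min\{t^2,t\sqrt\ell\}).\tag{9}$$

Integrating proves claim 2.

Let $\mathcal G_0=\{\|e\|\le C_1s,\ \|h_1\|,\|h_2\|\le C_2s\sqrt\ell\}$. For large $C_2$, (8) gives $\mathbb P(\mathcal G_0^c)\le Ce^{-2\ell}$. We show that

$$\mathbb P\big(|\langle a,\xi\rangle|1_{\mathcal G_0}>ts/\sqrt\ell\big)\le2e^{-c't^2}\qquad\text{for all }t>0.$$

Let $C_3$ be a large constant. For $t\le C_3\sqrt\ell$ this follows from (9). For larger $t$, note that on $\mathcal G_0$

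$$|\langle a,\xi\rangle|\le C_2s\|X_1a\|/\sqrt\ell+C_1s.$$

The event then forces $\|X_1a\|>t/(2C_2)$, and (8) applies. The same argument works for $\zeta$.

Finally, a union bound over a $1/2$-net of size $5^d$ shows that $\|\xi\|,\|\zeta\|\le Cs\sqrt d$ on $\mathcal G_0$, outside an event of probability $e^{-m}$. Removing that event gives $\mathcal G$. ∎

For a random variable $Y\ge0$, write $Y\prec\omega$ if

$$\mathbb EY^2\le C\omega^2\qquad\text{and}\qquad\mathbb P(Y>C\omega)\le e^{-100d}+Ce^{-c'm}.$$

**Lemma A.2.** *Consider at most $\nu$ independent pairs $(Y_j,\mathcal G_j)$. Each $Y_j$ is a centered matrix with at most $d$ rows and columns, and $\mathbb P(\mathcal G_j^c)\le Ce^{-c'm}$. Suppose $\sum_j(\mathbb E\|Y_j\|_F^4)^{1/2}\le Cd\omega^2$. Suppose also that one of the following holds for all unit $a,a'$:*

$$\text{(a)}\ \ d\sum_j\|a^\top Y_ja'1_{\mathcal G_j}\|_{\psi_2}^2\le C\omega^2,\qquad\text{(b)}\ \ (\sqrt{\nu d}+d)\max_j\|a^\top Y_ja'1_{\mathcal G_j}\|_{\psi_1}\le C\omega.$$

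*Then $\|\sum_jY_j\|\prec\omega$.*

*Proof.* Split $Y_j$ into $Y_j1_{\mathcal G_j}$ and $Y_j1_{\mathcal G_j^c}$, and center both pieces. For the first sum, apply Hoeffding's inequality in case (a), or Bernstein's in case (b), on two $1/4$-nets of size at most $9^d$. For every $t\ge1$, its norm exceeds $Ct\omega$ with probability at most $e^{-100td}$.

By independence and Cauchy–Schwarz, the second sum has mean squared Frobenius norm at most $Cde^{-c'm/2}\omega^2$. This is at most $Ce^{-c'm/4}\omega^2$ because $m\ge c_0\log d$. Markov's inequality completes the proof. ∎

Next, condition on which clients reply and which abstain. The non-abstaining replies remain independent. Collect their vectors $\theta,\xi,\zeta$ as the columns of $\Theta,\Xi,Z$. Let the columns of $O$ be an orthonormal basis of the row space of $\Theta$, which has dimension at most $k$. Define

$$F_0=\frac{\Theta O}{\sqrt\nu},\quad E=\frac{(\Xi+Z)O}{2\sqrt\nu},\quad Q=\frac{\operatorname{sym}(\Xi Z^\top)}\nu,\quad H=\frac1\nu\sum_j\operatorname{sym}(\tilde u_j\tilde v_j^\top-u_jv_j^\top).$$

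Since $\Theta=\Theta OO^\top$, completing the square gives

$$G=FF^\top+\Delta,\qquad F=F_0+E,\qquad\Delta=Q-EE^\top+H.$$

Put $A_1=\|E\|/\sqrt\mu$, $A_2=(\|Q\|+\|P_\perp H\|)/\mu$ and $A_3=\|H\|/\mu$.

**Lemma A.3.** *If the server accepts, then $\delta_+^2\le C(A_1^2+A_2^2+A_1^2A_3)$. The server accepts whenever $\lambda_k(F_0F_0^\top)\ge\mu/2$ and $A_1,A_2,A_3\le1/20$.*

*Proof.* On acceptance, $GB^+=B^+D$ for a diagonal $D\succeq\frac\mu4I$. Since $P_\perp F_0=0$,

$$P_\perp B^+=P_\perp E\,F^\top B^+D^{-1}+P_\perp\Delta B^+D^{-1}.$$

Moreover,

$$\|F^\top B^+D^{-1}\|^2=\|D^{-1}(D-B^{+\top}\Delta B^+)D^{-1}\|\le4/\mu+16\|\Delta\|/\mu^2.$$

Therefore

$$\delta_+\le A_1\sqrt{4+16(A_1^2+A_2+A_3)}+4(A_1^2+A_2).$$

This proves the first claim when $A_1,A_2\le1$. Otherwise it follows from $\delta_+\le1$.

For the second claim, Weyl's inequalities give

$$\lambda_k(G)/\mu\ge(2^{-1/2}-1/20)^2-1/400-1/10>1/4.\qquad∎$$

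**Lemma A.4.** *If $r\le1$, then each of $A_1$, $\|Q\|/\mu$ and $\|P_\perp H\|/\mu$ is $\prec\sqrt r$. Moreover,*

$$A_3\prec\frac{\bar s^2}{\mu md\sqrt\nu},\qquad\mathbb EA_1^4\le Ck^2r^2.\tag{10}$$

*Proof.* By Lemma A.1 and Minkowski's inequality, $\|\xi\|$ and $\|\zeta\|$ have $L^8$ norm at most $Cs\sqrt{d/m}$.

*The matrix $E$.* Let $o_j^\top$ be the rows of $O$, and take $Y_j=(\xi_j+\zeta_j)o_j^\top$. We have $\sum_j\langle o_j,a'\rangle^2=1$ and $\sum_j\|o_j\|^2\le k\le d$. So Lemma A.2(a) applies with $\omega=s\sqrt{d/m}$, and $A_1\prec\sqrt r$. Expanding the fourth moment shows that each of the at most $dk$ entries of $\sum_jY_j$ has $L^4$ norm at most $Cs/\sqrt m$. Bounding the spectral norm by the Frobenius norm gives the estimate for $\mathbb EA_1^4$.

*The matrix $Q$.* Take $Y_j=\xi_j\zeta_j^\top$. Its truncated bilinear forms have $\psi_1$ norm at most $Cs^2/m$, and $\sum_j(\mathbb E\|Y_j\|_F^4)^{1/2}\le C\nu d^2s^4/m^2$. Lemma A.2(b) applies with $\omega=(\sqrt{\nu d}+d)s^2/m$. By (7),

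$$\frac\omega{\mu\nu}=\sqrt{\frac{rs^2}{\mu m}}+r\le2\sqrt r.$$

*The matrix $H$.* For one reply let $W=1+(\|e\|+\|\xi\|+\|\zeta\|)/s$. It is at most $C\sqrt d$, both on $\mathcal G$ and in $L^8$. We have $\|\hat w\|\le\sqrt k+sW$, $\|g_j\|\le sW$ and $\|P_\perp B\|=\delta$. By (2), $q=\tilde u-u$ satisfies

$$\|q\|\le C\eta\bar sW,\qquad\|P_\perp q\|\le C\eta sW,$$

and so does $q'=\tilde v-v$. The vectors $u$ and $\tilde v$ satisfy the same bounds without the factor $\eta$.

The summand of $H$ is $Y=\operatorname{sym}(q\tilde v^\top+uq'^\top)$. It is centered because the roundings are independent and unbiased. Also,

$$\|Y\|_F\le C\eta\bar s^2W^2,\qquad\|P_\perp Y\|_F\le C\eta s\bar sW^2.$$

Lemma A.2(a) gives $\|H\|\prec\eta\bar s^2d\sqrt{d/\nu}$ and $\|P_\perp H\|\prec\eta s\bar sd\sqrt{d/\nu}$. Substitute $\eta=1/(d^3m)$ and use (7). ∎

**Proof of Theorem 4.1.** We may assume that $r$ is below a small absolute constant, since otherwise (4) is trivial for large $c_1$. By (7) and (10),

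$$\mathbb EA_1^2A_3\le Ckr/d\le Cr,\qquad\delta^2\,\mathbb EA_3^2\le Cr.$$

The event $\lambda_k(F_0F_0^\top)<\mu/2$ has probability $p_{\rm div}$, and on rejection $\delta_+=\delta$. Lemmas A.3 and A.4 and Markov's inequality give

$$\mathbb E\delta_+^2\le Cr+\delta^2\big(p_{\rm div}+400\,\mathbb E[A_1^2+A_2^2+A_3^2]\big)\le Cr+p_{\rm div}\delta^2.$$

For the tail bound, discard an event of probability $p_{\rm div}+4e^{-100d}+Ce^{-c'm}$. Outside it, $\lambda_k(F_0F_0^\top)\ge\mu/2$, $A_1,A_2\le C\sqrt r\le1/20$ and $A_3\le C/c_0\le1/20$. The server then accepts and $\delta_+^2\le Cr$. This proves (4).

It remains to bound $p_{\rm div}$. The matrix Chernoff inequality [20] concerns independent positive semidefinite $k\times k$ matrices of norm at most $K$ whose expected sum is at least $\mu_0I$. It states that the least eigenvalue of the sum is below $(1-t)\mu_0$ with probability at most $ke^{-t^2\mu_0/(2K)}$.

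The replying clients of each round form a uniform $n$-subset. Abstentions are i.i.d. and independent of these subsets. Passing to sampling with replacement can only increase the expected trace exponential on which the inequality rests [21]. We apply this comparison round by round, given the abstentions. With $K=k$, $\mu_0=3\mu\nu/4$ and $t=1/3$, we obtain

$$p_{\rm div}\le\min\{1,ke^{-x}\}\le\frac{\log(ek)}x,\qquad x=\frac{\mu\nu}{24k}.$$

Under (1) with $n\ge n_0$, diversity can fail only if some client abstains. A union bound gives the last claim. ∎

## Appendix B. The Wall Clock Time

For $n\le\lceil N/2\rceil$, the expected wait for the first $n$ replies is

$$\frac1\lambda\sum_{i=0}^{n-1}\frac1{N-i}\le\frac n{\lambda(N-n+1)}\le\frac1\lambda\min\Big\{1,\frac{2n}N\Big\}.$$

**Proof of Corollary 4.2.** Take $\mu=\bar\sigma_{\min}^2\ge\kappa^{-2}$. Since $\log d\le\log N+d/n_0$, condition (5) implies (3). By (6) and $\epsilon<1$ we have $N>4n_0$, so $n=\lceil N/2\rceil\ge n_0$. For large $C_0$,

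$$c_1r\le\frac{4c_1(1+\sigma^2)k\kappa^2d}{mN}\le\frac{n_0}N\le\epsilon^2.$$

By Theorem 4.1 the failure probability is at most $e^{-90d}+(N+1)e^{-m/c_1}$, and (5) gives the stated bound. There is a single round, of expected length at most $(1+c)/\lambda$. The ratio follows from $\log\frac1{1-a}\le2a\le1/(8\kappa^2)$. ∎

**Proof of Theorem 4.4.** Put $V=c_1\sigma^2d/(\mu m)$ and choose

$$n=\Big\lceil\max\Big\{100c_1n_*,\ \frac{\min\{c,1\}N}2\Big\}\Big\rceil,\quad S=\Big\lceil\frac{2L}{\log(n/(c_1n_*))}\Big\rceil,\quad\tau=1+\Big\lfloor\frac{100V}{n\epsilon^2}\Big\rfloor.\tag{11}$$

Then $n\le\lceil N/2\rceil$, and $\rho:=c_1n_*/n$ satisfies $\rho\le1/100$ and $\rho^S\le\epsilon^2$.

*Accuracy.* Theorem 4.1 gives

$$\mathbb E\delta_+^2\le\frac{c_1n_*}\nu(\delta^2+\epsilon^2)+\frac V\nu.$$

After $S$ stages the mean squared error is at most $\rho^S+2(\rho\epsilon^2+V/n)\le2\epsilon^2+2V/n$. After the last stage it is at most

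$$\frac\rho\tau\Big(3\epsilon^2+\frac{2V}n\Big)+\frac V{n\tau}\le\frac{\epsilon^2}{20}.$$

So the error exceeds $\epsilon$ with probability at most $1/20$.

*Time.* We have

$$\lambda\,\mathbb ET\le(S+\tau)\Big(c+\frac{2n}N\Big)\le(S+1)\Big(c+\frac{2n}N\Big)+\frac{100V}{\epsilon^2}\Big(\frac cn+\frac2N\Big).$$

The claimed bound follows from

$$c+\frac{2n}N\le C\Big(c+\frac{n_*}N\Big),\qquad\frac cn\le\frac{2(1+c)}N,\qquad\log\frac1\rho\ge c'\log\Big(2+\frac{\min\{c,1\}N}{n_*}\Big).$$

*Bits.* A rounded vector is described by its exponent $\log_2h$ and at most $d$ integers of magnitude at most $2d^4m$. The run uses at most $CNd/\epsilon^2$ replies. By Lemma A.1 and (7), each vector to be rounded has mean squared norm at most $Cdm$. Hence, with probability at least $19/20$, all these vectors have norm at most $CNdm/\epsilon$. Let a client send zeros if this bound fails. The exponent then takes $O(\log(Ndm/\epsilon))$ values, and the failure probability grows by at most $1/20$. ∎

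## Appendix C. The Lower Bound

We first show that a short reply hardly depends on the fine digits of the parameter. The last step of the proof uses the Gaussian rotation argument that also underlies [23].

**Lemma C.1.** *Let $X$ be an $m\times u$ standard Gaussian matrix, with $q=u-m\ge2$. Let $f_a\ge0$, $a\in\{0,1\}^b$, be measurable functions with $\sum_af_a=1$, and put $P_a(g)=\mathbb E_Xf_a(X,Xg)$. Let $g,g'\sim\mathcal N(0,I_u)$ be independent, and put $g_t=g\cos t+g'\sin t$. For all $D,\varphi>0$,*

$$\mathbb E\sum_a|P_a(g)-P_a(g_\varphi)|\le\varphi D(1+\beta)+2\beta,\qquad\beta:=2^{b/2}(2u/D)^{q/4}.$$

*Proof.* Fix $a$, and let $\pi_a=\mathbb EP_a(g)$. Let $F_j(X,\cdot)$ be the degree-$j$ Hermite component of $g\mapsto f_a(X,Xg)$. Then $h_j=\mathbb E_XF_j$ is the degree-$j$ component of $P_a$, and

$$\sum_j\mathbb EF_j^2=\mathbb Ef_a(X,Xg)^2\le\pi_a.$$

*High degrees are small.* Let $\omega=\omega(X,g)$ be the squared distance from $g$ to the row space of $X$. By Cauchy–Schwarz,

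$$h_j(g)^2\le\mathbb E_X[F_j^2e^{\omega/4}]\;\mathbb E_Xe^{-\omega/4}.$$

For fixed $g$ we have $\omega=\|g\|^2Y$ with $Y\sim\mathrm{Beta}(q/2,m/2)$. If $W\sim\chi_u^2$ is independent of $Y$, then $YW\sim\chi_q^2$. Jensen's inequality in $W$ gives

$$\mathbb E_Xe^{-\omega/4}\le\mathbb Ee^{-\|g\|^2YW/(4u)}=\Big(1+\frac{\|g\|^2}{2u}\Big)^{-q/2}\le\frac{(2u)^{q/2}}{\|g\|^q}.$$

For fixed $X$, $F_j$ depends only on the projection of $g$ on the row space. It is therefore independent of $\omega\sim\chi_q^2$, and $\mathbb Ee^{\omega/4}=2^{q/2}$. Hence

$$\mathbb E[h_j^2\|g\|^q]\le(4u)^{q/2}\,\mathbb EF_j^2.$$

For a normalized univariate Hermite polynomial of degree $i$, multiplication by $x^2$ returns $2i+1$ times that polynomial plus terms of degrees $i\pm2$. Summing over coordinates gives $\mathbb E[h_j^2\|g\|^2]=(2j+u)\mathbb Eh_j^2$. As $q\ge2$, Jensen's inequality under the weight $h_j^2$ gives $\mathbb E[h_j^2\|g\|^q]\ge(2j)^{q/2}\mathbb Eh_j^2$. Thus, for $j\ge1$,

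$$\mathbb Eh_j^2\le(2u/j)^{q/2}\,\mathbb EF_j^2.$$

Let $Q_a=\sum_{j\le D}h_j$. Then $\|P_a-Q_a\|_{L^1}\le\beta_a:=(2u/D)^{q/4}\sqrt{\pi_a}$. Since $\sum_a\pi_a=1$, we have $\sum_a\beta_a\le\beta$.

*Low degrees vary slowly.* The function $t\mapsto Q_a(g_t)$ is a trigonometric polynomial of degree at most $D$. Every such polynomial $p$ satisfies $\int_0^{2\pi}|p'|\le D\int_0^{2\pi}|p|$, by the Bernstein–Zygmund inequality [22]. The law of $(g_t,\frac d{dt}g_t)$ does not depend on $t$. Taking expectations therefore gives

$$\mathbb E\Big|\frac d{dt}Q_a(g_t)\Big|\le D\|Q_a\|_{L^1}\le D(\pi_a+\beta_a).$$

So $\mathbb E|P_a(g)-P_a(g_\varphi)|\le\varphi D(\pi_a+\beta_a)+2\beta_a$. Sum over $a$. ∎

**The hard instances.** Assume the conditions of Theorem 4.5. Take Gaussian covariates and $M=N$. Put $d'=d-k+1$ and $N_1=\lceil4\mu N/k\rceil$. Then $N_1\le5\mu N/k$ and $kN_1\le N$. Identify $\mathbb R^{d'}$ with the first $d'$ coordinates of $\mathbb R^d$.

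For $\theta\in\mathbb R^{d'}$, give $N_1$ *informative* clients the parameter $\sqrt k\,\theta$. For each $j>d'$, give $N_1$ other clients the parameter $\sqrt k\,e_j$. The remaining clients have parameter zero. Assumption 2.2 holds whenever $1/2\le\|\theta\|\le1$, and $B^*$ spans $\theta,e_{d'+1},\dots,e_d$. Let $J$ be the number of informative replies received, and put $K=\lfloor d/(4m)\rfloor\ge d/(8m)$.

**Lemma C.2.** *Let $\theta\sim\mathcal N(\frac34e_1,r_0^2I_{d'})$ with $r_0=1/(40\sqrt d)$, and let $S\ge0$ be an integer. Suppose that a $b$-bit protocol always has $R\le S$, or always has $J<(S+1)K$. If its output satisfies $\|(I-\hat B\hat B^\top)\theta\|\le\epsilon$ with probability at least $0.6$, then*

$$L\le\log200+CS\big(b/d+\log(Nd(S+1))\big).$$

*Proof.* Condition on the computation times, the server's randomness, and the data and randomness of the uninformative clients. All of these are independent of $\theta$. Set

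$$\alpha=\frac1{30(S+1)(N+d)},\quad D=\frac{2d\,2^{4b/d}}\alpha,\quad\varphi=\frac\alpha D,\quad\varrho=\Big(1+\frac d{\alpha\sin^2\varphi}\Big)^{-1/2}.$$

We will apply Lemma C.1 in dimensions $u$ with $5d/8+1\le u\le d$. There $q\ge d/2\ge4$, so $\beta\le\alpha$. The expected total variation distance in that lemma is then at most $2\alpha$.

We build a simulated run, in which informative replies are generated from perturbed parameters. An observer records enough to determine the simulated transcript. The run proceeds in phases $t=0,1,\dots$ and maintains the following invariant. At the start of phase $t$, given the record,

$$\theta=a+r_0\varrho^tg,\qquad g\sim\mathcal N(0,I_{d'}),$$

with $a$ known. To *generate a reply from $o$* means to use $a+r_0\varrho^to$ in place of $\theta$. The reply is then a randomized function of $(X,Xo)$, where $X$ holds the first $d'$ coordinates of the fresh covariates. Label noise and the other coordinates count as private randomness.

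*Case 1: $R\le S$.* A phase is one round. Draw a fresh standard Gaussian $g'$, and generate all informative replies of the round from $o=g\cos\varphi+g'\sin\varphi$. Record $o$ and the replies. The reply rules are fixed when the round begins. By Lemma C.1, using $o$ instead of $g$ changes the law of each reply by at most $2\alpha$ in expected total variation. The posterior of $g$ is Gaussian, with precision matrix $\Pi=I/\sin^2\varphi\preceq\varrho^{-2}I$.

*Case 2: $J<(S+1)K$.* A phase consists of $K$ consecutive informative replies, whose rules may depend on earlier replies. Let $U_j\subseteq\mathbb R^{d'}$ be the orthogonal complement of the rows of $X_1,\dots,X_{j-1}$ in this phase, and let $P_j$ project onto $U_j$. Its dimension satisfies $u\ge d'-d/4\ge5d/8+1$. With a fresh Gaussian $g_j'$, generate reply $j$ from

$$o_j=A_jg+\sin\varphi\,P_jg_j',\qquad A_j=I-(1-\cos\varphi)P_j.$$

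Record $X_j$, $X_jo_j$ and the reply. This is a linear observation of $g$ with Gaussian noise. So the posterior stays Gaussian, and its precision grows by

$$\Pi_j=\frac{A_jX_j^\top(X_jP_jX_j^\top)^{-1}X_jA_j}{\sin^2\varphi}.$$

The matrices $X_iA_i$ with $i<j$ vanish on $U_j$. Thus, given the record before reply $j$, the vector $P_jg$ is standard Gaussian on $U_j$ and independent of $(I-P_j)g$. Condition also on $(I-P_j)g$, and treat $X_j(I-P_j)$ as private randomness. Lemma C.1 on $U_j$ again bounds the expected change in the law of the reply by $2\alpha$.

The Wishart matrix $X_jP_jX_j^\top$ is independent of $X_j(I-P_j)$, and its inverse has mean $I/(u-m-1)$. Since $\|A_j\|\le1$,

$$\sin^2\varphi\;\mathbb E\operatorname{tr}\Pi_j\le m+\frac{m(d'-u)}{u-m-1}\le2m.$$

We have $2mK\le d$. By Markov's inequality, the final precision $\Pi=I+\sum_j\Pi_j$ satisfies $\Pi\preceq\varrho^{-2}I$ with probability at least $1-\alpha$. If it does not, abort the simulation.

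*Restoring the invariant.* In both cases, close a complete phase by recording $(\varrho^{-2}I-\Pi)^{1/2}g+g''$ for a fresh standard Gaussian $g''$. The precision of $g$ becomes exactly $\varrho^{-2}I$, as required.

*Comparison with the real run.* Couple the two runs, with the same $\theta$, one reply at a time. While the transcripts agree, couple the next replies maximally, given $\theta$, the past and the perturbation. The probability of a disagreement is at most the sum of the expected total variation distances along the simulated run. There are at most $(S+1)(N+d)$ informative replies and at most $S$ complete phases. So a disagreement or an abort has probability at most

$$2\alpha(S+1)(N+d)+S\alpha\le0.1.$$

At the end of a simulation that did not abort, the record determines $\hat B$. It also determines a subspace of dimension at least $5d/8$ on which $\theta$ is conditionally Gaussian with covariance $r^2I$, for some $r\ge r_0\varrho^S$. Intersect this subspace with $\operatorname{span}(\hat B)^\perp$. The intersection has dimension $v\ge d/2$, and success requires the projection of $\theta$ on it to have norm at most $\epsilon$.

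Multiply the maximal Gaussian density by the volume of a ball of radius $\epsilon$. This bounds the probability of success by

$$\min\Big\{1,\Big(\frac{\sqrt e\,\epsilon}{r\sqrt v}\Big)^v\Big\}\le100\,\epsilon\varrho^{-S}.$$

Hence $0.6\le0.1+100\epsilon\varrho^{-S}$, that is, $L\le\log200+S\log(1/\varrho)$. Substituting $\varrho$ completes the proof. ∎

**Proof of Theorem 4.5.** Let $\bar R$ and $\bar J$ be the suprema of $\mathbb ER$ and $\mathbb EJ$ over the hard instances with $1/2\le\|\theta\|\le1$. When bounding either from below, we may assume it is finite.

*The cost of precision.* Under the prior of Lemma C.2, $1/2\le\|\theta\|\le1$ with probability at least $0.99$. Halt the protocol just before $R$ would exceed $8\bar R$. By Markov's inequality it still succeeds with probability at least $0.99\,(3/4-1/8)>0.6$. So Lemma C.2 applies with $S=\lfloor8\bar R\rfloor$. Halting instead just before $J$ would exceed $8\bar J$, it applies with $S=\lfloor8\bar J/K\rfloor$.

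Since $L\ge2\log200$, the lemma forces $S\ge1$. If $S\le L$, it also gives $S\ge c'L/\Gamma$, and otherwise this bound is trivial. Therefore

$$\bar R\ge c'\Big(1+\frac L\Gamma\Big),\qquad\bar J\ge c'\,\frac dm\Big(1+\frac L\Gamma\Big).\tag{12}$$

*The cost of noise.* Suppose $\sigma>0$. The unit ball of $e_1^\perp\subset\mathbb R^{d'}$ contains a $1/2$-separated set $\mathcal V$ of size at least $2^{d'-1}$. Put $\theta_v=\frac34e_1+8\epsilon v$, so that $3/4\le\|\theta_v\|\le1$. For distinct $v,v'\in\mathcal V$, the distance between the two representations is

$$\frac{\|\theta_v\wedge\theta_{v'}\|}{\|\theta_v\|\,\|\theta_{v'}\|}\ge\frac34\cdot8\epsilon\|v-v'\|\ge3\epsilon.$$

An $\epsilon$-accurate protocol thus identifies $v$ with probability at least $3/4$.

One informative batch has Kullback–Leibler divergence at most $32mk\epsilon^2/\sigma^2$ from its law at $v=0$. By the chain rule and data processing, the transcript has divergence at most $32\bar Jmk\epsilon^2/\sigma^2$ from its law at $v=0$. Fano's inequality requires this to be at least $\frac34\log|\mathcal V|-\log2\ge c'd$. Hence

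$$\bar J\ge c'\frac{\sigma^2d}{mk\epsilon^2}.\tag{13}$$

*From replies to time.* A round yields at most $N_1$ informative replies, so $\mathbb ER\ge\mathbb EJ/N_1$. While the server waits, informative replies arrive with intensity at most $\lambda N_1$. By optional stopping, the expected total wait is at least $\mathbb EJ/(\lambda N_1)$. Consequently

$$\sup\lambda\,\mathbb ET\ge\max\Big\{c\bar R,\ (1+c)\frac{\bar J}{N_1}\Big\},\qquad\bar R\ge\frac{\bar J}{N_1}.$$

Inserting (12), (13) and $N_1\le5\mu N/k$ proves both claims. ∎

**Proof of Corollary 4.6.** Under the stated conditions the replies of RSR fit in $b$ bits, and $\Gamma=\Theta(\log(Nd))$.

In (i) we have $n_*\le2kd/(\mu m)$. The bounds of Theorems 4.4 and 4.5 then differ, up to constants, only in the denominator of $L$. The ratio of these denominators is $O(\log(Nd))$.

In (ii) we have $(Nd)^\gamma\le N/n_*\le N$. Both denominators are therefore $\Theta(\log N)$, and both prefactors are $\Theta(1)$. This gives the formula for $T^*$.

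A round that waits for all clients has expected length $(c+\sum_{i\le N}1/i)/\lambda=\Theta(\log N/\lambda)$, independently of the past. Wald's identity and the round bound of Theorem 4.5 give $T^*_{\rm all}=\Omega(T^*\log N)$. Running RSR while waiting for all clients attains this order. ∎
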